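# Learning Mixed Membership Communities in Social Tagging Networks from Graph Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A folksonomy is a hypergraph of (user, tag, resource) triples. It is often reduced to three weighted graphs by counting the triples through each pair of nodes. We determine what can be learnt from these graphs in the mixed membership model of Anandkumar and Sedghi, for a fixed number of communities. Without pure nodes, no single graph identifies the memberships, and neither do the expectations of all three. Nevertheless, the correlation between the sampling errors of two graphs suffices. It yields an efficient method whose error is at most the one originally guaranteed from the full hypergraph with pure nodes. We prove a matching lower bound for every estimator, even one that sees all three graphs.

## 1 Introduction

Anandkumar and Sedghi [1] introduced the mixed membership stochastic folksonomy (MMSF) and gave a tensor method for learning it. Their motivation is that hyperedges provide several views of a hidden community, and so can reveal more than the edges of a graph. Their method uses the hyperedges together with a supply of *pure* resources, which belong to one community only.

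We ask how much of their guarantee survives when both ingredients are removed. The learner sees only the *projections* of the folksonomy: the number of hyperedges containing each user–resource, tag–resource and user–tag pair. The memberships are arbitrary, subject to a conditioning assumption.

The expected projections determine the memberships at best up to a rotation, which suggests that learning is impossible. However, the projections count the same hyperedges, so their errors are dependent. We show that this dependence determines the rotation, and we find the optimal accuracy.

### 1.1 Summary of Results

There are $n$ nodes of each kind and a fixed number $k$ of communities. The connectivities within and across communities are $p$ and $q$. As in [1], we measure the $\ell_2$ error of a community over all nodes, so error $O(\sqrt n)$ is trivial.

| Data | Pure nodes | Error |
|---|---|---|
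| Full hypergraph [1] | fraction $\rho$ | $\tilde O\big(p/(\sqrt\rho\,(p-q)^2)\big)$ |
| Any one projection (Theorem 2a) | not assumed | $\Omega(\sqrt n)$ |
| Two projections (Theorem 1) | not assumed | $O\big(p^2/(p-q)^2\big)$ |
| All three projections (Theorem 2b) | not assumed | $\Omega\big(\min\{\sqrt n,\ p^2/(p-q)^2\}\big)$ |

The last row loses a polylogarithmic factor when $np^2=n^{o(1)}$. Section 4 gives the precise assumptions.

Thus the bound of [1] can be improved by a factor $p$ while discarding both the hyperedges and the pure nodes, and after that it cannot be improved further. For constant $p$, their separation requirement $(p-q)^2/p\gtrsim n^{-1/2}$ is, up to logarithms, exactly the threshold for learning from projections.

The lower bound rests on a result about random three-way binary tables (Proposition 3). For detecting a three-way parity bias, the $3n^2$ two-way margins are worth only about $n$ observed hyperedges, even when they summarize order $n^3$ of them.

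### 1.2 Related Work

Mixed membership graph models [2] have been learnt under a Dirichlet assumption [3], with pure nodes [4, 5], and under a geometric scattering condition [6]. Agterberg and Zhang [7] treat tensors, using the full array and pure nodes. We make none of these assumptions.

Gaudio and Joshi [8] recover disjoint communities from a hypergraph projection whose expectation already displays them. Bresler, Guo, Polyanskiy and Yao [9] study when the hyperedges themselves can be reconstructed from a projection. For triples, this is possible only up to density about $n^{-3/2}$. We work above density $1/n$, and we estimate a parameter that is absent from the expected projections. We know of no earlier consistent estimator or minimax rate in this setting.

Several ingredients are classical:

- The information in the margins of a $2\times2$ table was studied by Plackett and by Chernoff [10].
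- Differencing two measurements to remove a nuisance parameter goes back to Neyman and Scott [11].
- Our decomposition step is simultaneous diagonalization [12].
- The margin-preserving switches in our lower bound are standard moves on contingency tables [13]. We average long switches to approximate the score function, which avoids counting tables with given margins.

## 2 Mixed Membership Model and Its Projections

**Setup:** The sets $U,T,R$ of users, tags and resources each have size $n$. Node $i$ has a probability vector $\pi_i\in\mathbb R^k$. These vectors are the columns of $\Pi=[\Pi_U,\Pi_T,\Pi_R]$, whose $j$th row is $\Pi^j$.

We use the homogeneous MMSF analyzed in [1]. Given $\Pi$, the hyperedge indicators $\hat G(u,t,r)$ are independent Bernoulli variables with means
$$G(u,t,r)=\sum_{j=1}^k\big(q+(p-q)\pi_u(j)\big)\big(q+(p-q)\pi_t(j)\big)\pi_r(j).\tag{1}$$
As in [1], the connectivities are known.

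**Observations:** The projections are
$$N_{UR}(u,r)=\sum_t\hat G(u,t,r),\quad N_{TR}(t,r)=\sum_u\hat G(u,t,r),\quad N_{UT}(u,t)=\sum_r\hat G(u,t,r).$$

**Memberships and loss:** Let $\mathcal M_\lambda$ consist of all $\Pi$ with $n^{-1}\Pi_V\Pi_V^\top\succeq\lambda I$ for $V=U,T,R$. An i.i.d. sample belongs to $\mathcal M_\lambda$ with high probability if $\mathbb E[\pi\pi^\top]\succeq2\lambda I$. The loss is the pseudometric
$$\operatorname{err}(\hat\Pi,\Pi)=\min_{\sigma\in S_k}\max_j\|\hat\Pi^{\sigma(j)}-\Pi^j\|_2 .$$

## 3 Proposed Method

**Notation:** Put
$$\delta=\frac{p-q}{p},\qquad \nu=\frac1{np\delta},\qquad \kappa=k(1-\delta)+\delta,\qquad g=\frac G{p^2}.$$
We write $\operatorname{av}$ for an average over nodes. For a function $h$ on one of the three node sets, let
$$\mathring h=h-\operatorname{av}h,\qquad \mathcal Dh=\mathring h+\delta\operatorname{av}h.$$
The operator $\mathcal D$ is a self-adjoint contraction. Applying it to each column, define
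$$\hat A=\frac{\mathcal DN_{UR}}{np^2\delta},\qquad \hat B=\frac{\mathcal DN_{TR}}{np^2\delta}.$$

The method estimates each resource twice, once through its users and once through its tags. The difference of the two estimates is almost entirely noise, and its covariance reveals the communities.

**Step 1 (subspaces):** Split $R$ randomly into nearly equal parts $R_1,R_2,R_3$. Take the top $k$ left singular vectors of $\hat A$ restricted to $R_1$. Scale them to have mean square one, and clip their entries to $[-C_0,C_0]$, where $C_0=C_0(k,\lambda)$ is a large constant. This gives $\Phi:U\to\mathbb R^k$. Obtain $\Psi:T\to\mathbb R^k$ from $\hat B$ in the same way. For all $r\in R$, set
$$w_r=\operatorname{av}_u\Phi(u)\hat A(u,r),\qquad w'_r=\operatorname{av}_t\Psi(t)\hat B(t,r).$$

**Step 2 (alignment):** Find the matrix $J$ minimizing $\sum_{r\in R_2}\|w'_r-Jw_r\|_2^2$. Replace $\Phi$ by $J\Phi$, and hence $w_r$ by $Jw_r$. Set
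$$\phi=\mathcal D\Phi,\quad \psi=\mathcal D\Psi,\quad \Phi^*=(\operatorname{av}\Phi\Phi^\top)^{-1}\Phi,\quad \Psi^*=(\operatorname{av}\Psi\Psi^\top)^{-1}\Psi .$$

**Step 3 (variance regression):** For $r\in R_3$, define
$$d_r=\frac{w_r-w'_r}{\nu},\qquad Q_r=\frac{\sum_uN_{UR}(u,r)\phi(u)\phi(u)^\top+\sum_tN_{TR}(t,r)\psi(t)\psi(t)^\top}{n^2p^2}.$$
Let $\Lambda(u,t)=(\phi(u)-\psi(t))(\phi(u)-\psi(t))^\top$ and $b(x)=p^2x(2-x)$. Given a guess $h$ for $g$ on $U\times T\times R_3$, put
$$\Omega_r(h)=\frac1{2\delta^2}\left(Q_r-\frac{d_rd_r^\top-\operatorname{av}_{u,t}\,b(h(u,t,r))\Lambda(u,t)}{1-2p^2}\right).$$
Let $\hat{\mathcal S}_h$ be the linear map from $\mathbb R^k$ to symmetric matrices that minimizes $\sum_{r\in R_3}\|\Omega_r(h)-\hat{\mathcal S}_h(w_r)\|_F^2$.

Let $\hat g_{UR},\hat g_{TR}$ be the best rank-$k$ approximations of $N_{UR}/(np^2)$ and $N_{TR}/(np^2)$, and let $\hat g_R=\operatorname{av}_u\hat g_{UR}$. Starting from $h\equiv1$, repeat $\lceil\log_2n\rceil$ times
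$$h(u,t,r)\leftarrow \hat g_{UR}(u,r)+\hat g_{TR}(t,r)-\hat g_R(r)+\delta^2\,\mathring\Phi^*(u)^\top\hat{\mathcal S}_h(w_r)\mathring\Psi^*(t),\tag{2}$$
clipping to $[(1-\delta)^2,1]$ each time. Let $\hat{\mathcal S}$ be the map for the final $h$.

**Step 4 (decomposition):** Put $\hat\Sigma=\hat{\mathcal S}(\operatorname{av}_rw_r)$. From a fixed fine net of the unit sphere, choose $w$ to maximize the smallest eigenvalue gap of $\hat\Sigma^{-1/2}\hat{\mathcal S}(w)\hat\Sigma^{-1/2}$. Multiply each eigenvector by $\hat\Sigma^{1/2}$, and rescale it to have inner product one with $\operatorname{av}\Phi^*$. These vectors are the columns of $\hat Z$. Set
$$\hat X=\hat Z^\top\Phi^*,\qquad \hat Y=\hat Z^\top\Psi^*,\qquad \hat\gamma(r)=\hat Z^{-1}w_r .$$

**Step 5 (reconstruction):** Let $\hat c$ be the least-squares coefficient vector of $\hat g_R-1$ on $\hat\gamma$. Find the positive vectors $\hat\alpha,\hat\beta$ satisfying
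$$\hat\alpha_j\hat\beta_j=(1-\hat c_j)^{-1},\qquad \hat\alpha-\hat\beta=\kappa\hat Z^{-1}(\operatorname{av}\Phi-\operatorname{av}\Psi).$$
Output
$$\hat\pi_u(j)=\frac{\hat\alpha_j-1+\delta}{\delta}+\hat\alpha_j(\hat X_j(u)-1),\qquad \hat\pi_r(j)=\frac{\hat\gamma_j(r)}{\hat\alpha_j\hat\beta_j},$$
and define $\hat\pi_t$ in the same way from $\hat\beta,\hat Y$. Project each output onto the simplex. If any step is undefined, output uniform memberships.

## 4 Analysis of Learning from Projections

### 4.1 Assumptions

We fix $k$ and $\lambda$, allow constants to depend on them, and take $n$ sufficiently large. The connectivities may vary with $n$, subject to
$$0\le q<p\le\tfrac12,\qquad np^2\ge\log^3n.\tag{3}$$
Up to logarithms, the density condition already follows from the separation requirement of [1], because $(p-q)^2/p\le p$. Define
$$\ell=\frac{\log n}{\log(np^2)}.$$
This quantity is bounded whenever $np^2\ge n^a$ for a fixed $a>0$.

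### 4.2 Guarantees

**Theorem 1 (Two projections suffice).** *There are constants $c_0,C>0$ with the following property. Assume (3) and $p(p-q)\le c_0$. For every $\Pi\in\mathcal M_\lambda$ and $2\le\tau\le\log^2n$, the polynomial-time method of Section 3 satisfies*
$$\operatorname{err}(\hat\Pi,\Pi)\le C\tau^4\frac{p^2}{(p-q)^2}$$
*with probability at least $1-Ce^{-\tau}$.*

**Remark:** A constant $\tau$ gives any fixed confidence with no logarithmic loss. Taking $\tau$ proportional to $\log n$ gives a high-probability guarantee in the form used by [1].

**Theorem 2 (Limits of projections).** *Assume (3), $k\ge4$ and $\lambda\le k^{-3}$. There is a constant $c>0$ such that:*

*(a) There are $\Pi,\Pi'\in\mathcal M_\lambda$ with $\operatorname{err}(\Pi,\Pi')\ge c\sqrt n$ under which each projection, taken separately, has exactly the same distribution.*

*(b) For every estimator based on $(N_{UR},N_{TR},N_{UT})$, there is $\Pi\in\mathcal M_\lambda$ under which, with probability at least $1/3$,*
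$$\operatorname{err}(\hat\Pi,\Pi)\ge c\min\left\{\sqrt n,\ \frac{p^2}{\ell^4(p-q)^2}\right\}.$$

**Remark (sharp rate):** Suppose both theorems apply and $\ell$ is bounded. The minimax error at confidence $0.9$ is then
$$\Theta\big(\min\{\sqrt n,\ p^2/(p-q)^2\}\big),$$
whether or not $N_{UT}$ is observed. In particular, error $o(\sqrt n)$ is achievable if and only if $n^{1/4}(p-q)/p\to\infty$. At a fixed ratio $q/p$, increasing the number of hyperedges within this range does not improve the rate.

## 5 Overview of Proof

### 5.1 Analysis of Projection Moments

Let $\bar\pi_U,\bar\pi_T$ be the average memberships of users and tags. Define
$$\alpha_j=1-\delta+\delta\bar\pi_U(j),\qquad \beta_j=1-\delta+\delta\bar\pi_T(j),$$
$$X_j(u)=1+\frac{\pi_u(j)-\bar\pi_U(j)}{\alpha_j},\quad Y_j(t)=1+\frac{\pi_t(j)-\bar\pi_T(j)}{\beta_j},\quad \gamma_j(r)=\alpha_j\beta_j\pi_r(j).$$
Then (1) becomes
$$g(u,t,r)=\sum_j\gamma_j(r)\big(1+\delta\mathring X_j(u)\big)\big(1+\delta\mathring Y_j(t)\big).\tag{4}$$
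Call a $k\times k$ matrix *well conditioned* if it and its inverse have norm $O(1)$.

**Proposition 1 (Form of the moments).** *The functions $X,Y,\gamma$ are bounded, and their second-moment matrices are well conditioned. Moreover,*
$$\mathbb E\hat A(u,r)=X(u)^\top\gamma(r),\qquad \mathbb E\hat B(t,r)=Y(t)^\top\gamma(r).$$
*For fixed $\Phi,\Psi$, put $Z=\operatorname{av}\Phi X^\top$ and $Z'=\operatorname{av}\Psi Y^\top$. Then*
$$\mathbb EQ_r-\frac{\operatorname{Cov}(d_r)-\operatorname{av}_{u,t}b(g)\Lambda}{1-2p^2}=\delta^2\big(Z\operatorname{Diag}(\gamma(r))Z'^\top+Z'\operatorname{Diag}(\gamma(r))Z^\top\big).\tag{5}$$

See Appendix A. After alignment, $Z\approx Z'$. Each resource then gives one observation of $\delta^2Z\operatorname{Diag}(\gamma(r))Z^\top$ with noise of constant order. Averaging over resources gives accuracy $1/(\sqrt n\,\delta^2)$ per node. Appendix B carries out the perturbation analysis and proves Theorem 1.

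### 5.2 Two Models That Differ Only by a Parity

Fix $0<\theta\le\pi/8$. Consider the following vectors in $\mathbb R^k$, padded with zeros:
$$y_1=\tfrac1{\sqrt2}(\cos\theta,-\cos\theta,\sin\theta,-\sin\theta),\quad y_2=\tfrac1{\sqrt2}(\sin\theta,-\sin\theta,-\cos\theta,\cos\theta),\quad y_3=\tfrac12(1,1,-1,-1).$$
Complete them to an orthonormal basis $y_1,\dots,y_{k-1}$ of $\mathbf 1^\perp$.

In each of $U,T,R$, form $2(k-1)$ groups of $m=\lfloor n/(2k-2)\rfloor$ nodes. Index the groups by a *class* $a\in[k-1]$ and a *sign* $s=\pm1$. Give group $(a,s)$ the membership $(\mathbf 1+sy_a)/k$, and give leftover nodes the membership $\mathbf 1/k$. This defines $\Pi$. Define $\Pi'$ by replacing $y_2$ with $-y_2$.

**Proposition 2 (Form of the example).** *Both matrices belong to $\mathcal M_{k^{-3}}$, and $\operatorname{err}(\Pi,\Pi')\ge c\theta\sqrt n$. Their hyperedge probabilities $G,G'$ agree except on the six boxes where the classes of $u,t,r$ are a permutation of $1,2,3$. On these boxes,*
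$$G=\omega(1+\eta\chi),\qquad G'=\omega(1-\eta\chi),\qquad \chi(u,t,r)=s_us_ts_r,$$
*where*
$$\omega=\Big(q+\frac{p-q}k\Big)^2\in\Big[\frac{p^2}{k^2},p^2\Big],\qquad \eta=\frac{(p-q)^2\sin2\theta}{2k^3\omega}\le\delta^2\theta .$$

See Appendix A.

### 5.3 Information in the Margins

**Proposition 3 (Margins of a biased table).** *Take three node sets, each with $m$ positive and $m$ negative nodes. Include each triple $e$ independently with probability $\omega(1+\eta\chi_e)$, and let $\mathbb P_\eta$ be the joint law of the three projections. Suppose $m$ is large, $\omega\le1/4$, $m\omega\ge(\log m)^{5/2}$ and $0\le\eta\le m^{-1/2}$. Then, for an absolute constant $C$,*
$$d_{\rm TV}(\mathbb P_\eta,\mathbb P_{-\eta})\le C\eta\sqrt m\left(\frac{\log m}{\log(m\omega)}\right)^4 .$$

See Appendix C.

**Remark:** In the full table, $\sum_e\chi_e\hat G_e$ has mean $8m^3\omega\eta$ and variance at most $8m^3\omega$. The hyperedges therefore reveal the sign of $\eta$ as soon as $\eta\gg(m^3\omega)^{-1/2}$. The projections need $\eta$ of order $m^{-1/2}$, up to the logarithmic ratio.

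**Proof of Theorem 2:** For (a), take $\theta=\pi/8$. The entries of one projection are sums along disjoint lines of the table, so they are independent. Within each box that a line meets, $\chi$ takes each sign $m$ times on that line. Every line therefore has the same multiset of probabilities under $G$ and $G'$.

For (b), take $\theta=c_1\min\{1,(\ell^4\sqrt n\,\delta^2)^{-1}\}$ for a small constant $c_1$. Then $\eta\le c_1/(\ell^4\sqrt n)$. By (3), Proposition 3 applies to each box, and $\log m/\log(m\omega)=O(\ell)$.

The observed projections are sums of independent contributions from the six boxes and their complement. The complement has the same law in both models. Hence the total variation distance between the observations is $O(c_1)$, which we make at most $1/3$.

The events that an estimate lies at distance less than $\frac12\operatorname{err}(\Pi,\Pi')$ from $\Pi$, or from $\Pi'$, are disjoint. So the two failure probabilities sum to at least $2/3$. Proposition 2 gives the stated error. ∎

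**Remark (random memberships):** Suppose $2k-2$ divides $n$, and draw the memberships i.i.d. uniformly from the vectors $(\mathbf 1\pm y_a)/k$. With probability $n^{-O(k)}$, all groups have equal size. Such configurations pair up as $\Pi,\Pi'$ above. Hence, even when the distribution is known, the bound in (b) cannot be beaten with probability $1-n^{-c}$ for every $c$, which is the notion of high probability in [1]. We do not claim a constant failure probability for i.i.d. memberships.

## 6 Conclusion

Two projections of a folksonomy determine mixed memberships that their expectations do not. Their optimal error is of order $p^2/(p-q)^2$, and the third projection does not improve it in the worst case.

The lower bound concerns projections without pure nodes, and does not limit methods that use the full hypergraph. We have not determined the dependence on growing $k$, the rate when $np^2\ll1$, or whether Theorem 1 needs the condition $p(p-q)\le c_0$.

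# Appendix

## A Moments under the MMSF Model

**Proof of Proposition 1:** We have $\bar\pi_U(j)\ge\operatorname{av}_u\pi_u(j)^2\ge\lambda$, and likewise for tags. Thus $\alpha_j,\beta_j\in[\max(\lambda,1-\delta),1]$. Also,
$$X(u)=\operatorname{Diag}(\alpha)^{-1}\big(I+(\alpha-\bar\pi_U)\mathbf 1^\top\big)\pi_u.$$
Since $\alpha\ge\bar\pi_U$ entrywise, the matrix in parentheses has determinant at least one. Its entries are bounded, so it is well conditioned. The claims about $X$ follow from $\Pi\in\mathcal M_\lambda$. The same argument covers $Y$, and $\gamma$ is a well-conditioned diagonal rescaling of $\pi_r$.

Average (4) over $t$ and use $\mathcal D(1+\delta\mathring X_j)=\delta X_j$. This gives $\mathbb E\hat A$, and $\mathbb E\hat B$ is symmetric. The same identity and the self-adjointness of $\mathcal D$ give
$$\operatorname{av}_{u,t}\,g\,\phi\psi^\top=\delta^2Z\operatorname{Diag}(\gamma(r))Z'^\top .$$
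Finally,
$$d_r=\frac1{np}\sum_{u,t}\hat G(u,t,r)\big(\phi(u)-\psi(t)\big),$$
so $\operatorname{Cov}(d_r)=\operatorname{av}_{u,t}(g-p^2g^2)\Lambda$. Now use $g-p^2g^2=(1-2p^2)g+b(g)$ and $\mathbb EQ_r=\operatorname{av}_{u,t}g(\phi\phi^\top+\psi\psi^\top)$ to obtain (5). ∎

**Proof of Proposition 2:** In both models,
$$\frac1n\Pi_V\Pi_V^\top=\frac1{k^2}\Big(\mathbf 1\mathbf 1^\top+\frac{2m}n\big(I-\mathbf 1\mathbf 1^\top/k\big)\Big)\succeq k^{-3}I$$
for large $n$.

Write $z_i=\pi_i-\mathbf 1/k$. Expanding (1) gives
$$G=\omega+\sqrt\omega\,(p-q)(z_u+z_t)^\top z_r+\frac{(p-q)^2}{k}z_u^\top z_t+(p-q)^2\sum_jz_u(j)z_t(j)z_r(j).$$
Negating $y_2$ preserves all inner products. It can change the cubic term only when an odd number of the three nodes have class 2.

The coordinate permutation $(12)(34)$ negates $y_1,y_2$ and fixes their orthogonal complement. So the cubic term vanishes unless an even number of the nodes have class in $\{1,2\}$. This leaves the class sets $\{1,2,a\}$ with $a\ge3$. The entrywise product of $y_1$ and $y_2$ is $\frac12\sin2\theta\cdot y_3$, so only $a=3$ contributes. On those boxes the inner products vanish, which gives the stated formulas.

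For the distance, restrict each row to the nodes of classes 1 and 2. Row 1 of $\Pi$ is described by the point $(y_1(1),y_2(1))=(\cos\theta,\sin\theta)/\sqrt2$. Each row of $\Pi'$ is described by one of
$$\pm(\cos\theta,-\sin\theta)/\sqrt2,\qquad \pm(\sin\theta,\cos\theta)/\sqrt2,\qquad 0.$$
For $\theta\le\pi/8$, all of these are at distance at least $\theta$ from the first point. Hence $\|\Pi^1-\Pi'^j\|_2\ge\sqrt{6m}\,\theta/k$ for every $j$. ∎

## B Perturbation Analysis: Proof of Theorem 1

**Notation:** For functions on nodes, pairs or triples, $\|\cdot\|$ is the root mean square, and error terms $O(\cdot)$ refer to this norm. Put
$$\zeta=\tau^4/\sqrt n,\qquad \epsilon=\zeta/\delta^2 .$$
We must show that the root mean square membership error is $O(\epsilon)$. The output lies in the simplex, so we may assume that $\epsilon$ is smaller than a suitable constant. By (3),
$$\frac1{np}\le\min(\nu,\zeta),\qquad \nu\le\epsilon,\qquad \nu^2\le\zeta.\tag{6}$$
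We use a bounded number of events, each failing with probability $O(e^{-\tau})$. The facts (D1)–(D4) are stated in Appendix D.

### B.1 Concentration of the Projections

The entries of $N_{UR}-\mathbb EN_{UR}$ are independent. Their variances are at most $np^2$, and their fourth moments are at most $4(np^2)^2$. The spectral norm of this matrix is a convex, $\sqrt n$-Lipschitz function of $\hat G$. The same holds for $N_{TR}$. By (D1) and (D2),
$$\|N_{UR}-\mathbb EN_{UR}\|_{\rm op}+\|N_{TR}-\mathbb EN_{TR}\|_{\rm op}=O(np)\tag{7}$$
except with probability $O(e^{-cnp^2})$.

Let $g_{UR},g_{TR},g_R$ be the averages of $g$ over the missing indices. The first two have rank at most $k$. A best rank-$k$ approximation to a noisy matrix of rank at most $k$ has Frobenius error at most $2\sqrt{2k}$ times the spectral norm of the noise. Hence
$$\|\hat g_{UR}-g_{UR}\|+\|\hat g_{TR}-g_{TR}\|+\|\hat g_R-g_R\|=O(1/(np))=O(\zeta).\tag{8}$$
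By Hoeffding's inequality for sampling without replacement, $\operatorname{av}_{r\in R_i}\gamma\gamma^\top$ is well conditioned for each $i$.

### B.2 Subspaces and Alignment

**Lemma 3.** *After Step 2, the functions $\Phi,\Psi,\Phi^*,\Psi^*$ are bounded, $Z$ is well conditioned, and*
$$Z-Z'=O(\nu(\nu+\zeta)),\tag{9}$$
$$X=Z^\top\Phi^*+O(\nu),\qquad Y=Z^\top\Psi^*+O(\nu),\qquad w=Z\gamma+O(\nu).\tag{10}$$

**Proof:** On $R_1$, the matrix $\mathbb E\hat A$ has $k$th singular value $\Omega(n)$. By (7), the noise has spectral norm $O(n\nu)$. Each scaled singular vector in Step 1 is therefore within $O(\nu)$ of a linear combination of the $X_j$ with norm at most 2.

Such combinations are uniformly bounded, and we take $C_0$ larger than their bound. Clipping can then only reduce the distance. Thus the initial $\Phi$ equals $HX+O(\nu)$ for some matrix $H$, and has second-moment matrix $I+O(\nu)$. It follows that $H$ and $Z_0=\operatorname{av}\Phi X^\top$ are well conditioned. The same argument applies to $\Psi$ and $Z'$. By (7), $w=Z_0\gamma+O(\nu)$ on all of $R$.

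Condition on the partition and the data in $R_1$. For $r\in R_2$,
$$w_r=Z_0\gamma(r)+\nu\xi_r,\qquad \xi_r=\frac1{np}\sum_{u,t}(\mathcal D\Phi)(u)\,(\hat G-G)(u,t,r).\tag{11}$$
Similarly, $w'_r=Z'\gamma(r)+\nu\xi'_r$. The pairs $(\xi_r,\xi'_r)$ are centered and independent across $r$. By (D3), their $L^2$ norms are $O(1)$ and their $L^{3\tau}$ norms are $O(\tau)$.

With $J_0=Z'Z_0^{-1}$, the normal equations give
$$J-J_0=\nu\operatorname{av}_{R_2}\big[(\xi'_r-J_0\xi_r)w_r^\top\big]\big(\operatorname{av}_{R_2}w_rw_r^\top\big)^{-1}.$$
The inverse is bounded. Each bracketed term has mean $O(\nu)$, and their average is within $O(\zeta)$ of its mean by (D4). Since $Z=JZ_0$, this proves (9) and shows that $J$ is well conditioned.

Finally, $Z^\top\Phi^*$ is the orthogonal projection of $X$ onto the span of the coordinates of $\Phi$. It is therefore within $O(\nu)$ of $X$. The same argument, with (9), handles $Y$. ∎

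### B.3 Variance Regression

**Lemma 4.** *Let $\mathcal S(w)=Z\operatorname{Diag}(Z^{-1}w)Z^\top$. Then $\|\hat{\mathcal S}-\mathcal S\|=O(\epsilon)$.*

**Proof:** Condition also on the data in $R_2$. This fixes the aligned $\Phi,\Psi,Z,Z'$. For $r\in R_3$, representation (11) holds with $Z$ in place of $Z_0$, and
$$d_r=\mu_r+\xi_r-\xi'_r,\qquad \mu_r=(Z-Z')\gamma(r)/\nu=O(\nu+\zeta).$$
By (6), both $\mu_r\mu_r^\top$ and $Z-Z'$ are $O(\zeta)$. So (5) gives, uniformly in $r$,
$$\mathbb E\Omega_r(g)=\mathcal S(Z\gamma(r))+O(\epsilon).$$

Put $\Xi_r=\delta^2(\Omega_r(g)-\mathbb E\Omega_r(g))$. We need to bound its correlation with the regressor,
$$\mathbb E[\Xi_r\otimes w_r]=\nu\,\mathbb E[\Xi_r\otimes\xi_r].$$
The last expectation has three contributions:

- The matrix $Q_r-\mathbb EQ_r$ has $L^2$ norm $O(1/(np))$.
- The terms of $d_rd_r^\top$ linear in $\mu_r$ contribute $O(\nu+\zeta)$.
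- Each third moment of $(\xi_r,\xi'_r)$ is a sum of $n^2$ terms of size $O(p^2/(np)^3)$, and so is $O(1/(np))$.

Thus $\mathbb E[\Xi_r\otimes w_r]=O(\nu(\nu+\zeta))=O(\zeta)$. The variables $\Xi_r\otimes w_r$ are independent and have $L^\tau$ norms $O(\tau^3)$. By (D4),
$$\operatorname{av}_{R_3}\Xi_r\otimes w_r=O(\zeta).\tag{12}$$

The rest of the proof is deterministic, so it applies to data-dependent guesses $h$. The interval $[(1-\delta)^2,1]$ contains all values of $g$ and $h$. On it, $|b'|\le4p^2\delta=4p(p-q)$. Together with (10), this gives
$$\Omega_r(h)-\mathcal S(w_r)=\delta^{-2}\Xi_r+O\big(\epsilon+\delta^{-2}p(p-q)\|h-g\|\big)$$
in root mean square over $R_3$. The normal equations, (12) and Cauchy–Schwarz now yield
$$\|\hat{\mathcal S}_h-\mathcal S\|\le C\epsilon+C\delta^{-2}p(p-q)\|h-g\|.\tag{13}$$

By (4),
$$g=g_{UR}+g_{TR}-g_R+\delta^2\mathring X^\top\operatorname{Diag}(\gamma)\mathring Y.$$
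Compare this with (2), using (8), (10) and (13). Since clipping cannot increase the error,
$$\|h_{\rm new}-g\|\le C\zeta+Cp(p-q)\|h-g\|.$$
Choose $c_0$ so that the last coefficient is at most $1/2$. After $\lceil\log_2n\rceil$ rounds, $\|h-g\|=O(\zeta)$. The lemma follows from (13). ∎

### B.4 Reconstruction

Let $\bar\gamma=\operatorname{av}\gamma$, whose entries are bounded below. By (10) and Lemma 4, $\hat\Sigma$ is within $O(\epsilon)$ of the well-conditioned matrix $\Sigma=Z\operatorname{Diag}(\bar\gamma)Z^\top$. The matrix $V=\Sigma^{-1/2}Z\operatorname{Diag}(\bar\gamma)^{1/2}$ is orthogonal, and
$$\Sigma^{-1/2}\mathcal S(w)\Sigma^{-1/2}=V\operatorname{Diag}\big((Z^{-1}w)_j/\bar\gamma_j\big)V^\top .$$

The unit vector proportional to $Z(\bar\gamma_1,2\bar\gamma_2,\dots,k\bar\gamma_k)^\top$ gives eigenvalue gaps $\Omega(1)$. So does a point of a sufficiently fine net, with fineness depending only on $k,\lambda$. By Weyl's inequality, the point selected in Step 4 does too.

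By Davis–Kahan, its empirical eigenvectors are within $O(\epsilon)$ of the columns of $V$, up to order and sign. The rescaling fixes signs and scales, because (10) gives $Z^\top\operatorname{av}\Phi^*=\mathbf 1+O(\nu)$. After relabeling, $\hat Z,\hat X,\hat Y,\hat\gamma$ all have error $O(\epsilon)$.

Step 5 divides by $\delta$, so we need $\alpha,\beta$ to the finer accuracy $O(\delta\epsilon)$. Since $\sum_j\pi_r(j)=1$,
$$g_R(r)-1=\sum_j\Big(1-\frac1{\alpha_j\beta_j}\Big)\gamma_j(r).$$
These coefficients are $O(\delta)$. Substituting $\hat g_R,\hat\gamma$ therefore leaves a residual $O(\zeta+\delta\epsilon)=O(\delta\epsilon)$. Hence the regression estimates each $\alpha_j\beta_j$ to that accuracy.

Next, $\alpha^\top X\equiv\beta^\top Y\equiv\kappa$. By (6) and (9),
$$\kappa(\operatorname{av}\Phi-\operatorname{av}\Psi)=Z\alpha-Z'\beta=Z(\alpha-\beta)+O(\zeta).$$
Since $\alpha-\beta=O(\delta)$, multiplying by $\hat Z^{-1}$ estimates $\alpha-\beta$ within $O(\delta\epsilon)$.

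The identity $\alpha_j+\beta_j=\sqrt{(\alpha_j-\beta_j)^2+4\alpha_j\beta_j}$, with $\alpha_j\beta_j\ge\lambda^2$, gives the same accuracy for $\alpha$ and $\beta$. The formulas in Step 5 are exact at the true parameters, so their root mean square error is $O(\epsilon)$. Projection onto the simplex cannot increase it. Therefore
$$\operatorname{err}(\hat\Pi,\Pi)=O(\sqrt n\,\epsilon)=O(\tau^4/\delta^2).\qquad∎$$

## C Switching Analysis: Proof of Proposition 3

Let $f$ be any function of the three projections with $|f|\le1$. For a triple $e$, write
$$G_e=\omega(1+\eta\chi_e),\qquad x_e=\frac{\hat G_e-G_e}{G_e(1-G_e)}.$$
The $x_e$ are independent and centered, with $\mathbb Ex_e^2\le4/\omega$. Differentiating the likelihood gives
$$\frac{d}{d\eta}\mathbb Ef=\mathbb E[fS],\qquad S=\omega\sum_e\chi_ex_e .$$
Put $\ell_0=\log m/\log(m\omega)\ge1$ and $L=4\lceil\ell_0\rceil$. We will prove
$$|\mathbb E[fS]|\le CL^4\sqrt m\qquad\text{whenever }|\eta|\le m^{-1/2}.\tag{14}$$
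Integrating in $\eta$ then proves the proposition.

### C.1 A Statistic Orthogonal to the Projections

Consider a template with users $u_1,\dots,u_L$, tags $t_1,\dots,t_L$ and resources $r_+,r_-$. Give $u_i,t_i$ the sign $(-1)^i$, and give $r_\pm$ the sign $\pm$. With indices modulo $L$, define
$$M_+=\{(u_i,t_i,r_+),\ (u_{i+1},t_i,r_-):i\in[L]\},\qquad M_-=\{(u_i,t_i,r_-),\ (u_{i+1},t_i,r_+):i\in[L]\}.$$
Each set follows the same user–tag cycle of length $2L$, alternating between the two resources. Both cover the same $6L$ pairs, once each, so they have identical projections.

We have $\chi=\pm1$ on $M_\pm$. Each of the four sign patterns with that product occurs $L/2$ times in $M_\pm$.

For a sign-preserving injection $\iota$ of the template into the three node sets, let
$$W_\iota^\pm=\prod_{e\in\iota M_\pm}\frac{\hat G_e}{G_e}\prod_{e\in\iota M_\mp}\frac{1-\hat G_e}{1-G_e}.$$
Then $\mathbb E[fW_\iota^\pm]$ is the conditional expectation of $f$ given that $\iota M_\pm$ is present and $\iota M_\mp$ is absent. The projections have the same law under these two conditionings. Averaging over a uniformly random $\iota$, we obtain
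$$\mathbb E[fW]=0,\qquad W=\mathbb E_\iota[W_\iota^+-W_\iota^-].\tag{15}$$

### C.2 Its Linear Part Is the Score

Use $\hat G_e/G_e=1+(1-G_e)x_e$ and $(1-\hat G_e)/(1-G_e)=1-G_ex_e$. Since $G_e$ depends only on signs, it is defined on the template itself. Expanding gives $W=\sum_{F\subseteq M_+\cup M_-}W_F$, where
$$W_F=(c_F^+-c_F^-)\,\mathbb E_\iota\prod_{e\in F}x_{\iota e},\qquad c_F^\pm=\prod_{e\in F\cap M_\pm}(1-G_e)\prod_{e\in F\cap M_\mp}(-G_e).$$
The empty set contributes zero. For $F=\{e\}$, we have $c_F^+-c_F^-=\chi_e$. Every triple in the table lies in $\iota(M_+\cup M_-)$ with probability $L/(2m^3)$. So the singletons sum to $LS/(2\omega m^3)$, and (15) implies
$$|\mathbb E[fS]|\le\frac{2\omega m^3}{L}\sum_{|F|\ge2}\|W_F\|_{L^2}.\tag{16}$$

### C.3 Bounding the Remaining Terms

Suppose $F$ covers $v$ vertices. Products of the $x_e$ over different sets are orthogonal. For two independent injections,
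$$\Pr[\iota F=\iota'F]\le v!\,(2/m)^v.$$
Indeed, given $\iota$, there are at most $v!$ possible restrictions of $\iota'$ to these vertices, and each has probability at most $(m-L)^{-v}$. Consequently,
$$\|W_F\|_{L^2}\le|c_F^+-c_F^-|\,(4/\omega)^{|F|/2}\sqrt{v!}\,(2/m)^{v/2}.\tag{17}$$

**Four vertices.** Here $F$ consists of two triples sharing a pair. One is $e\in M_+$ and the other is $e'\in M_-$, and there are $6L$ such sets. The coefficient nearly cancels:
$$c_F^+-c_F^-=-(1-G_e)G_{e'}+(1-G_{e'})G_e=2\omega\eta .$$
By (17), their total contribution to (16) is $O(\omega m|\eta|)=O(\sqrt m)$.

**At least five vertices.** Let $j=\max(|F\cap M_+|,|F\cap M_-|)$. We claim that $j\le v-3$, unless $j=2L$, in which case $v=2L+2$.

This is clear when $j\le2$. If $3\le j<2L$, the $j$ corresponding cycle edges form a forest, so they cover at least $j+1$ users and tags. If their triples use both resources, then $v\ge j+3$. Otherwise these edges form a matching, and $v\ge2j+1\ge j+3$. This proves the claim.

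Any $v$ template vertices contain at most $2v$ triples, so $|F|\le2v$. Using $G_e\le2\omega$ and $\omega\le1/4$, we get
$$|c_F^\pm|(4/\omega)^{|F|/2}\le2^{|F|}\omega^{-j/2}\le4^v\omega^{-j/2}.$$
The number of sets $F$ covering $v$ vertices is at most $\binom{2L+2}{v}4^v\le(12L)^v/v!$.

Put $K=68L$ and $\vartheta=K/\sqrt{m\omega}$. Substituting these bounds in (17), the contribution of all $v\ge5$ to (16) is at most
$$\frac{4K^5\sqrt m}{L}\left(\sum_{v\ge5}\vartheta^{\,v-5}+\omega^{-1/2}\vartheta^{\,2L-3}\right).\tag{18}$$
The last term accounts for $j=2L$.

For large $m$, we have $K\le\log m\le(m\omega)^{2/5}$, so $\vartheta\le(m\omega)^{-1/10}\le1/2$. Since $2L-3\ge5\ell_0$,
$$\vartheta^{\,2L-3}\le(m\omega)^{-\ell_0/2}=m^{-1/2}\le\omega^{1/2}.$$
The parenthesis in (18) is therefore at most 3. This proves (14). ∎

## D Standard Concentration Bounds

**(D1) Latała [14].** If a matrix $A$ has independent centered entries, then
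$$\mathbb E\|A\|_{\rm op}\le C\Big[\max_i\Big(\sum_j\mathbb EA_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EA_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EA_{ij}^4\Big)^{1/4}\Big].$$

**(D2) Talagrand [15].** A convex $B$-Lipschitz function of independent $[0,1]$-valued variables deviates from its mean by more than $s$ with probability at most $Ce^{-cs^2/B^2}$.

**(D3) Bernstein.** A sum of independent centered variables, each bounded by $B$ and with total variance $\sigma^2$, has $L^s$ norm at most $C(\sigma\sqrt s+Bs)$ for $s\ge2$.

**(D4) Marcinkiewicz–Zygmund.** For independent centered $\xi_i$ and $\tau\ge2$,
$$\Big\|\sum_i\xi_i\Big\|_{L^\tau}\le C\sqrt\tau\Big(\sum_i\|\xi_i\|_{L^\tau}^2\Big)^{1/2}.$$
By Markov's inequality, an average of $\Theta(n)$ independent variables with $L^\tau$ norms $O(\tau^3)$ is within $O(\tau^4/\sqrt n)$ of its mean, except with probability $e^{-\tau}$.

## References

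1. A. Anandkumar and H. Sedghi. Learning mixed membership community models in social tagging networks through tensor methods. arXiv:1503.04567, 2015.
2. E. Airoldi, D. Blei, S. Fienberg and E. Xing. Mixed membership stochastic blockmodels. *JMLR*, 2008.
3. A. Anandkumar, R. Ge, D. Hsu and S. Kakade. A tensor approach to learning mixed membership community models. *JMLR*, 2014.
4. J. Jin, Z. T. Ke and S. Luo. Mixed membership estimation for social networks. arXiv:1708.07852.
5. X. Mao, P. Sarkar and D. Chakrabarti. Estimating mixed memberships with sharp eigenvector deviations. arXiv:1709.00407.
6. K. Huang and X. Fu. Detecting overlapping and correlated communities without pure nodes: identifiability and algorithm. *ICML*, 2019.
7. J. Agterberg and A. Zhang. Estimating higher-order mixed memberships via the $\ell_{2,\infty}$ tensor perturbation bound. arXiv:2212.08642.
8. J. Gaudio and N. Joshi. Community detection in the hypergraph SBM: exact recovery given the similarity matrix. *COLT*, 2023.
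9. G. Bresler, C. Guo and Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. *COLT*, 2024. The same authors with A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. *COLT*, 2025.
10. R. L. Plackett. The marginal totals of a $2\times2$ table. *Biometrika*, 1977. H. Chernoff. Information for testing the equality of two probabilities, from the margins of the $2\times2$ table. *J. Statist. Plann. Inference*, 2004.
11. J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
12. S. Leurgans, R. Ross and R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.
13. P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*, 1998.
14. R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 2005.
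15. M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.
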